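# Which Product Bases Admit Dimension-Free Sparsity Testers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity in the Fourier basis of $\mathbb F_2^n$ can be tested tolerantly with a number of queries independent of $n$. Ghosh and Roy asked whether this is possible for wavelets, and which bases and function classes allow it. We answer both questions for tensor-power bases. Our results cover every basis of a finite probability space, as well as wavelet and Hermite bases.

For bounded functions, the query complexity is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$, and an algebraic condition on the basis elements of constant modulus decides which. The dimension-free class contains the Haar, Daubechies, Hermite and biased Fourier bases. For these we test $s$-sparsity with $\tilde O(s/\epsilon^2)$ nonadaptive queries. The logarithmic class contains the cosine bases of even order at least four, and there adaptivity gives an exponential saving. For arbitrary functions of unit norm on a finite product space, only the Fourier bases of abelian groups admit dimension-free testers.

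## 1 Introduction

Sparse recovery begins with the choice of a basis. The natural choice depends on the application: wavelets for piecewise smooth signals, cosines for images, Hermite polynomials for Gaussian inputs. In $n$ variables one usually takes the $n$-fold tensor power of a univariate basis. Before paying for recovery, one would like to check cheaply that a sparse approximation exists.

For the Fourier basis of $\mathbb F_2^n$, Ghosh and Roy [15] do this with $\tilde O(s/\epsilon^2)$ queries for every $n$. They ask about wavelets, and they pose the general problem of characterizing the bases and function classes that admit dimension-independent testers. We solve this problem for tensor powers.

Let $(\Omega,\mu)$ be a probability space and $\Phi$ a nonempty orthonormal system in $L^2(\mu)$, real or complex. Call $\Phi$ *admissible* if
$$\Phi_\theta:=\{\phi\in\Phi:\|\phi\|_1\ge\theta\}$$
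is finite for every $\theta>0$. All finite systems are admissible, and so are the wavelet and Hermite bases (Section 2.2).

Let $\Phi^n$ consist of the products $\varphi(x)=\phi_1(x_1)\cdots\phi_n(x_n)$ with $\phi_i\in\Phi$, and write $\hat f(\varphi)=\langle f,\varphi\rangle$. Let $\mathcal F_s$ be the set of linear combinations of at most $s$ elements of $\Phi^n$. Distances are taken in $L^2(\mu^n)$.

**Problem 1.1.** *Given $s\ge1$, $\epsilon\in(0,1]$, $\delta\in[0,1]$ and query access to a measurable $f:\Omega^n\to\mathbb C$ with $|f|\le1$, distinguish with probability at least $2/3$ between:*

- **(Close):** $\operatorname{dist}_2^2(f,\mathcal F_s)\le\delta$.
- **(Far):** $\operatorname{dist}_2^2(f,\mathcal F_s)\ge\delta+\epsilon$.

The tester knows $\mu$ and $\Phi$, and only its queries are counted.

**Definition 1.2.** An element $\psi\in\Phi$ is *flat* if $|\psi|=1$ almost everywhere. An element $\phi\in\Phi$ is *stable* if, for all flat $\psi,\psi'\in\Phi$, the product $\phi\overline\psi\psi'$ is a scalar multiple of an element of $\Phi$. The system has

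- *type I* if every element is stable;
- *type II* if every flat element is stable but some other element is not;
- *type III* if some flat element is not stable.

Our main result is that the type determines the complexity.

**Theorem 1.3.** *Let $\Phi$ be admissible. Problem 1.1 can be solved with*

*(a) $\tilde O(s/\epsilon^2)$ nonadaptive queries, if $\Phi$ has type I;*

*(b) $\tilde O(s/\epsilon^3)\cdot\log n+\tilde O(s/\epsilon^5)$ queries in two rounds, if $\Phi$ has type II;*

*(c) $\tilde O(s/\epsilon^2)\cdot n$ nonadaptive queries, for every type.*

Constants may depend on $\Phi$. The notation $\tilde O$ hides powers of $\log(2s/\epsilon)$ and of $\log M$, where $M$ is a resolution parameter defined in Section 2.1. It never depends on $n$, and it is polynomial in $s/\epsilon$ in all our examples.

**Theorem 1.4.** *If $\Phi$ has type II or III, there are $\epsilon,\delta>0$ such that the following holds for all $s$ and all $n\ge2\lceil\log_2s\rceil+2$. Problem 1.1 requires $\Omega(\log n)$ adaptive queries and $\Omega(n)$ nonadaptive queries. For type III it requires $\Omega(n)$ adaptive queries.*

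For fixed $s$ and small fixed $\epsilon$, we obtain the following classification.

| Type | Adaptive | Nonadaptive | Examples |
|---|---|---|---|
| I | $O(1)$ | $O(1)$ | Fourier, biased Fourier, Haar, Daubechies, Hermite, cosine of odd order |
| II | $\Theta(\log n)$ | $\Theta(n)$ | cosine of even order $\ge4$ |
| III | $\Theta(n)$ | $\Theta(n)$ | real Hadamard matrices whose order is not a power of two |

The dependence on $s$ is in general optimal up to logarithms. Suppose $\Phi$ is real and has two flat elements $\psi_0,\psi_1$, as the Haar basis does. For $F$ on $\{\pm1\}^n$, the function $F(\psi_0\psi_1(x_1),\dots,\psi_0\psi_1(x_n))\prod_i\psi_0(x_i)$ has the same nonzero coefficients as $F$. So the $\Omega(s)$ bound of [15, Theorem 1.3] carries over for large $n$.

Ghosh and Roy assume only $\|f\|_2=1$. Under that weaker promise, dimension-free testability singles out the Fourier bases.

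**Theorem 1.5.** *Let $\Omega$ be finite, let $\mu$ have full support, and let $\Phi$ be a complete basis. Let $W$ be the matrix with entries $\phi(\omega)\sqrt{|\Omega|\mu(\omega)}$. In Problem 1.1, replace $|f|\le1$ by $\|f\|_2=1$. For fixed $s$, small fixed $\epsilon$ and worst-case $\delta$, the query complexity is*

*(a) $O(s\epsilon^{-2}\log(2s/\epsilon))$, if $W$ is the character table of an abelian group, up to unimodular row and column factors;*

*(b) $\Theta(n)$, if $W$ is any other matrix with unimodular entries;*

*(c) $2^{\Theta(n)}$ otherwise.*

Theorem 1.3 is proved in Section 3, and Theorems 1.4 and 1.5 in Section 4.

### 1.1 Related works

Gopalan et al. [16] tested Fourier sparsity in Hamming distance by hashing the spectrum into cosets. For $\ell_2$ distance, Yaroslavtsev and Zhou [24] used $\tilde O(s/\epsilon^4)$ queries, and Ghosh and Roy [15] reduced this to $\tilde O(s/\epsilon^2)$ by restricting to a random affine subspace. These methods require the basis elements to be characters. The upper bound in Theorem 1.5(a) is the analogue of [15] for other abelian groups; the new content of that theorem is the converse.

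For general dictionaries, Barman, Bhattacharyya and Ghoshal [5] use a number of linear measurements logarithmic in the dictionary size, which is linear in $n$ for a finite product basis. Recovery algorithms for product bases, such as [11], also depend on $n$. Dimension-free sparsity tests from random examples are known for linear functions [10] and, with a gap in the sparsity, for functions promised to be low-degree multilinear polynomials [4]. Arora et al. [2] study query testers for sparse low-degree real polynomials. Our testers have neither a degree promise nor a sparsity gap.

Our proofs borrow several ideas.

- Simulating examples without locating the relevant variables is the principle of implicit learning [14, 8, 13].
- Correcting a nearly pairwise independent distribution appears in [1], and randomly supported pairwise independence in [3].
- Lemma 3.4 adapts the invariance arguments of Mossel [20], O'Donnell and Wright [21], and Chan [9]. Separating a group part from a low-influence part is also the theme of the mixed invariance principle of [6].
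- Theorem 1.4 uses the communication method of Blais, Brody and Matulef [7].

### 1.2 Proof sketch of Theorem 1.3

Each non-flat factor shrinks the $L^1$ norm of a product. A bounded function therefore correlates only with products having $O(\log(s/\epsilon))$ non-flat factors. In types I and II the flat factors form a character of a finite group, and restriction to a random coset reduces the number of characters to one independent of $n$.

Locating the non-flat factors would still cost $\log n$. To avoid this, view the queries as the rows of a matrix with $n$ columns. We draw a pool of random columns, of size independent of $n$, and let every coordinate copy a column from the pool. A small correction makes the rows exactly pairwise independent. The few influential coordinates receive distinct columns, and the other coordinates affect the answers almost as fresh randomness would. The answers thus look like independent examples whose variables are the pool columns, and we estimate coefficients from these examples.

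The restriction cannot tell a basis element from its products with certain characters. In type I this is harmless, because those products are again basis elements. In type II we instead locate the non-flat coordinates and examine a weighted sample of their sets in a second round.

### 1.3 Proof sketch of Theorems 1.4 and 1.5

An unstable element gives four functions $\psi_0,\psi_1,\phi,\phi\overline{\psi_0}\psi_1$, of which only the last is not a multiple of a basis element. Alice and Bob each control one bit per coordinate, and the two bits select one of the four. The product over all coordinates is a basis element exactly when their sets are disjoint. If $\phi$ is flat, this encodes Set Disjointness. Otherwise we let Bob use $\phi$ only once, to keep the function bounded, and obtain the Index problem.

For unbounded functions, two basis elements of different moduli allow almost all of the norm to be hidden on an exponentially small random set.

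## 2 Background

We write $c$ for a small constant and $C$ for large constants, all depending only on $\Phi$. For a family of numbers $v$, let $\|v\|_{(s)}$ be the $\ell_2$ norm of its $s$ entries of largest modulus. We use the following facts.

- **Distance formula.** We have $\operatorname{dist}_2^2(f,\mathcal F_s)=\|f\|_2^2-\|\hat f\|_{(s)}^2$. For bounded $f$, $O(1/\epsilon^2)$ random queries estimate the first term within $\epsilon/5$ with probability $0.99$. It therefore suffices to estimate $\|\hat f\|_{(s)}^2$ within $\epsilon/5$ with probability $0.9$.
- **Comparing spectra.** Write $v\approx_\beta w$ if, after padding with zeros, the entries can be matched so that matched moduli differ by at most $\beta$. Errors add along a chain of such relations, and $v\approx_\beta w$ implies $|\|v\|_{(s)}-\|w\|_{(s)}|\le\beta\sqrt s$. So it also suffices to find $v\approx_\beta\hat f$ with $\beta\le\epsilon/(20\sqrt s)$.
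- **Median of means** [23, Exercise 2.2.9]. Suppose $k$ functions of a random sample have second moments at most $100$. Then $O(\beta^{-2}\log(2k/\zeta))$ independent samples estimate all their means within $\beta$ with probability $1-\zeta$.
- **Communication.** With public randomness and error $1/3$, deciding whether two subsets of $[n]$ are disjoint takes $\Omega(n)$ bits [17]. If Alice holds $X\subseteq[n]$ and Bob holds $i$, deciding whether $i\in X$ by one message from Alice also takes $\Omega(n)$ bits [18]. This is the Index problem.

### 2.1 Flat elements and visible products

Let $\lambda$ be the maximum of $1/2$ and the $L^1$ norms of the non-flat elements. Cauchy–Schwarz and admissibility give $\lambda<1$. For small $\theta>0$ put
$$D=\lceil\log(1/\theta)/\log(1/\lambda)\rceil.$$
The *support* $S(\varphi)$ of $\varphi\in\Phi^n$ is the set of coordinates with a non-flat factor. Call $\varphi$ *visible* if $|S(\varphi)|\le D$ and all its factors lie in $\Phi_\theta$. For $|f|\le1$,
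$$|\hat f(\varphi)|\le\|\varphi\|_1\le\theta\qquad\text{if $\varphi$ is not visible.}\tag{1}$$

**Lemma 2.1.** *Let $\Phi$ have type I or II and contain a flat element. One can multiply all elements by a common unimodular function, and each by a unimodular constant, so that the following holds. There are a finite abelian group $G$ and a uniformly distributed map $\pi:\Omega\to G$ such that the flat elements are exactly the functions $\gamma\circ\pi$ with $\gamma\in\widehat G$. Moreover, $\mathbb E[\phi\mid\pi]=0$ for every non-flat $\phi$.*

*Proof.* Multiply all elements by the conjugate of one flat element. This preserves stability and puts $1$ in $\Phi$. The product of two flat elements is now a multiple of a flat element almost everywhere. Choose a point $\omega_0$ where these finitely many identities hold and all flat elements have modulus one. Rescale so that $\psi(\omega_0)=1$ for every flat $\psi$.

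The flat elements now form a finite group. Let $G$ be its dual, and let $\pi(\omega)$ be evaluation at $\omega$, defined almost everywhere. Every nontrivial character of $\pi$ is orthogonal to $1$, so $\pi$ is uniform. A non-flat element is orthogonal to all characters of $\pi$, hence to all functions of $\pi$. ∎

Multiplying $f$ by the corresponding known function leaves Problem 1.1 unchanged, so in Section 3 we assume this normalization whenever it applies. Put $m=|G|$, and let $\mu_g$ be $\mu$ conditioned on $\pi=g$. We apply $\pi$ coordinatewise and write $\gamma(x)$ for $\gamma(\pi(x))$ when $\gamma$ is a character of $G^n$.

A *pattern* is a visible product all of whose flat factors equal $1$. Every visible product is $\gamma p$ for a pattern $p$ and a character $\gamma$ trivial on $S(p)$. In type I, the product $\gamma p$ is a unimodular multiple of a visible element with support $S(p)$ for *every* character $\gamma$.

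The *resolution* is $M=\max(2,|\Phi_\theta|)$, with one modification. In type I with a flat element, fix a finite partition $\mathcal P$ of $\Omega$ that refines the fibers of $\pi$, has cells of positive measure, and satisfies
$$\|\phi-\mathbb E[\phi\mid\mathcal P]\|_1\le\theta\qquad(\phi\in\Phi_\theta).$$
It exists by approximation with simple functions. In this case enlarge $M$ so that every cell has measure at least $1/M$. We use $\theta=c\epsilon^2/s$ throughout, except in Section 3.4.

### 2.2 Examples

**Finite spaces.** Here $M=O(1)$. Character tables have type I. So does any system with at most one flat element, such as the $p$-biased Fourier basis for $p\ne1/2$. A real Hadamard matrix has type I or III. In type I, Lemma 2.1 produces a group of $\pm1$-valued functions, so its order is a power of two.

**Cosines.** The basis of order $q$ consists of $1$ and $\phi_k(j)=\sqrt2\cos\frac{\pi k(2j+1)}{2q}$, for $1\le k<q$ and $0\le j<q$. Evaluation at $j=0$ shows that only $\phi_{q/2}$ can be flat. Hence odd $q$ gives type I. For even $q\ge4$, the flat elements $1,\phi_{q/2}$ form a group, but
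$$\phi_1\phi_{q/2}=(\phi_{q/2-1}+\phi_{q/2+1})/\sqrt2.$$
This gives type II.

**Wavelets on $[0,1]$.** The flat Haar functions are $1$ and the mother wavelet. The latter multiplies each finer wavelet by a sign, so the type is I. The other periodized Daubechies wavelets [12] are real, Hölder continuous and of mean zero. Only $1$ is flat, and the type is again I. At level $j$ there are $2^j$ wavelets, each of $L^1$ norm $O(2^{-j/2})$. They are dyadic step functions in the Haar case and have Hölder constant $2^{O(j)}$ otherwise. A dyadic partition therefore gives $M=\operatorname{poly}(1/\theta)$.

**Hermite polynomials.** Only $1$ is flat, so the type is I. Under the Gaussian measure the normalized polynomials satisfy $\|h_k\|_1=O(k^{-1/4})$ [19], so $\Phi_\theta$ involves only $k=O(\theta^{-4})$. Take as cells two tails of mass $\theta^2/64$ and equal intervals of length $w$ between them. The tails contribute at most $\theta/2$ to the $L^1$ error, by Cauchy–Schwarz. If the density varies by a factor at most two on each interval, the intervals contribute at most $2w\|h_k'\|_2=2w\sqrt k$. Taking $w$ polynomially small in $\theta$ gives $M=\operatorname{poly}(1/\theta)$.

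## 3 Upper bounds for testing sparsity in product bases

### 3.1 Coefficients under random coset restrictions

Choose independent uniform $g_0,\dots,g_t\in G^n$. Let $H$ be the subgroup generated by $g_1,\dots,g_t$, and put $A=g_0+H$. Let $H^\perp$ be the group of characters trivial on $H$. A fixed nontrivial character lies in $H^\perp$ with probability at most $2^{-t}$.

Let $\mu_A$ be $\mu^n$ conditioned on $\pi(x)\in A$, with expectation $\mathbb E_A$ and inner product $\langle\cdot,\cdot\rangle_A$. Functions on $G^n$ are viewed as functions of $\pi(x)$. Expanding the density of $\mu_A$ in characters gives
$$\mathbb E_A[F]=\sum_{\kappa\in H^\perp}\kappa(g_0)\,\mathbb E[F\overline\kappa].\tag{2}$$
Averaging first over $g_0$ and then over $H$, we get from Bessel's inequality
$$\mathbb E_{g_0,\dots,g_t}\big|\mathbb E_A[F]-\mathbb E[F]\big|^2\le2^{-t}\|F\|_2^2.\tag{3}$$

We need a concentration statement that holds in all cosets at once.

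**Lemma 3.1.** *Let $F:G^n\to\mathbb C$ have $\|F\|_2\le1$. Let $0<\xi\le1/2$ and $t\ge C\log(1/\xi)$. With probability at least $1-\xi$, every coset $B$ of $H^\perp$ satisfies:*

1. *at most one $\gamma\in B$ has $|\hat F(\gamma)|>\xi$;*
2. *for $\gamma\in B$, the number $|\mathbb E_A[F\overline\gamma]|$ is within $\xi$ of $\max_{\gamma'\in B}|\hat F(\gamma')|$.*

*Proof.* Put $\eta=\xi^3/24$. Write $F=F_1+F_2$, where $F_1$ collects the Fourier terms with coefficient modulus above $\eta$. There are at most $\eta^{-2}$ of them. They lie in distinct cosets except with probability $\eta^{-4}2^{-t}\le\xi/2$. By (2), it remains to show that $\max_\gamma|\mathbb E_A[F_2\overline\gamma]|\le\xi/2$ with probability at least $1-\xi/2$.

Define $K_h(g)=F_2(g+h)\overline{F_2(g)}$. For every $\gamma$,
$$|\mathbb E_A[F_2\overline\gamma]|^2=\mathbb E_{h\in H}\big[\overline{\gamma(h)}\,\mathbb E_A[K_h]\big]\le\mathbb E_{h\in H}|\mathbb E_A[K_h]|.$$
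Write $h=\sum_ru_rg_r$ with $u$ uniform in $\mathbb Z_m^t$, and fix $u$. By Cauchy–Schwarz, $|\mathbb E_A[K_h]|\le\mathbb E_A|F_2|^2$, which has expectation at most $1$.

Except with probability $(1-1/m)^t$, some coordinate of $u$ equals $1$, say $u_1$. Then $h,g_0,g_2,\dots,g_t$ are independent and uniform. Also, $\mathbb E_A$ is the average over $a\in\mathbb Z_m$ of the means on the cosets $g_0+ah+\langle g_2,\dots,g_t\rangle$. Applying (3) conditionally on $h$ gives
$$\mathbb E\big|\mathbb E_A[K_h]-\mathbb E[K_h]\big|^2\le2^{1-t}\,\mathbb E_h\|K_h\|_2^2\le2^{1-t}.$$
Moreover, $\mathbb E_h|\mathbb E[K_h]|^2=\sum_\gamma|\hat F_2(\gamma)|^4\le\eta^2$. Hence
$$\mathbb E\max_\gamma|\mathbb E_A[F_2\overline\gamma]|^2\le(1-1/m)^t+2^{(1-t)/2}+\eta\le3\eta.$$
Markov's inequality bounds the failure probability by $12\eta/\xi^2=\xi/2$. ∎

**Lemma 3.2.** *Let $\Phi$ have type I, let $|f|\le1$, and fix $J\subseteq[n]$ with $|J|\le k$, where $k\ge1$. Let $\mathcal B$ be the set of visible products supported in $J$. If $t\ge CD\log(Mk/\theta)$, then with probability at least $0.98$:*

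1. *every $\varphi\in\mathcal B$ has norm one in $L^2(\mu_A)$;*
2. *if $\mathcal B'\subseteq\mathcal B$ contains one element from each class of functions proportional in $L^2(\mu_A)$, then*
$$(\langle f,\varphi\rangle_A)_{\varphi\in\mathcal B'}\approx_\theta(\hat f(\varphi))_{\varphi\in\mathcal B}.$$

*Proof.* By (2),
$$\langle\varphi,\varphi'\rangle_A=\sum_{\kappa\in H^\perp}\kappa(g_0)\langle\varphi,\kappa\varphi'\rangle.\tag{4}$$
When $\varphi=\varphi'$, only characters trivial outside $S(\varphi)$ contribute. Over all $\varphi\in\mathcal B$ there are at most $(mk+1)^D$ such characters. With probability at least $0.99$, no nontrivial one lies in $H^\perp$. This proves the first assertion.

Because the type is I, $H^\perp$ acts by multiplication on $\mathcal B$, up to scalars. Elements of one orbit are proportional in $L^2(\mu_A)$, since each $\kappa\in H^\perp$ is constant on $A$. Elements of different orbits are orthogonal by (4). So the proportionality classes are the orbits.

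For each pattern $p$ supported in $J$, put $F_p(g)=\mathbb E[f\overline p\mid\pi(x)=g]$. Then
$$\|F_p\|_2\le1,\qquad \hat F_p(\gamma)=\langle f,\gamma p\rangle,\qquad \mathbb E_A[F_p\overline\gamma]=\langle f,\gamma p\rangle_A.$$
There are at most $(Mk+1)^D$ such patterns. With probability at least $0.99$, Lemma 3.1 holds for all of them with $\xi=\theta/(100(Mk+1)^D)$.

Up to scalars, the orbit of $\gamma p$ consists of the functions $\gamma'p$ with $\gamma'\in\gamma H^\perp$. Match its representative with the member whose coefficient is largest in modulus. All other members have coefficients of modulus at most $\theta$, and we match them with zeros. ∎

### 3.2 Labels under pairwise independent queries

**Lemma 3.3.** *Let $P$ be a product distribution on $\Sigma^N$, with $\Sigma$ finite and $N\ge2$, and let $0<\rho<1$. Suppose that all two-coordinate marginals of a distribution $P'$ satisfy*
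$$|P'_{jj'}-P_{jj'}|\le\frac{\rho}{2N^2}P_{jj'}\quad\text{pointwise}.\tag{5}$$
*Then some distribution $Q$ makes $(1-\rho)P'+\rho Q$ have the same two-coordinate marginals as $P$.*

*Proof.* Work on the support of $P$. Put $e_j=P'_j/P_j-1$ and $e_{jj'}=P'_{jj'}/P_{jj'}-1$, and let
$$e=\sum_je_j+\sum_{j<j'}(e_{jj'}-e_j-e_{j'}).$$
Then $|e|\le(N+3\binom N2)\rho/(2N^2)\le\rho$. Each summand has $P$-mean zero in each of its variables, so $\mathbb E_P[e\mid x_j,x_{j'}]=e_{jj'}$. Take $Q=(1-\frac{1-\rho}{\rho}e)P$. ∎

**A smoothed oracle.** Let $\Phi$ have type I and contain a flat element. On $L^2(\mu)$ define
$$E=\mathbb E[\,\cdot\mid\pi],\qquad T=(1-\theta)\,\mathbb E[\,\cdot\mid\mathcal P]+\theta E,$$
and put $f^*=T^{\otimes n}f$. This function is bounded by $1$ and depends only on the cells of the coordinates.

The operator $T$ is self-adjoint, contracts $L^1$ and fixes the flat elements. It moves each other element of $\Phi_\theta$ by at most $2\theta$ in $L^1$. Telescoping over the factors of a visible product, and using (1) for the remaining products, gives
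$$\widehat{f^*}\approx_{2D\theta}\hat f.\tag{6}$$

Given a vector of cells $x\in\mathcal P^n$, we produce a *label* with one query. Independently for each $i$, draw $x_i'$ from $\mu$ conditioned on the cell $x_i$ with probability $1-\theta$, and from $\mu_{\pi(x_i)}$ otherwise. Query $f(x')$ and round its real and imaginary parts randomly to $\pm1$, preserving their means.

The label $y\in\{\pm1\pm\mathrm i\}$ has mean $f^*(x)$. Its probabilities have the form $q_y=T^{\otimes n}q_y^0$, where $q_y^0\ge0$ and $\sum_yq_y^0=1$.

Let $E_i$ be $E$ acting on coordinate $i$, and put $\Delta_i=\mathrm{Id}-E_i$. Define the *influence* $I_i=\sum_y\|\Delta_iq_y\|_2^2$. The ranges of the projections $\prod_{i\in S}\Delta_i\prod_{i\notin S}E_i$ decompose $L^2(\mu^n)$ orthogonally. The operator $T^{\otimes n}$ preserves each range and has norm at most $(1-\theta)^{|S|}$ on it. Therefore
$$\sum_iI_i\le\max_{r\ge0}r(1-\theta)^{2r}\sum_y\|q_y^0\|_2^2\le1/\theta.\tag{7}$$

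Call a random column $(X^1,\dots,X^N)\in\mathcal P^N$ *balanced* if:

- the values $\pi(X^j)$ are uniform and pairwise independent;
- given all these values, the entries $X^j$ are pairwise independent, with the laws that $\mu_{\pi(X^j)}$ induce on cells.

**Lemma 3.4.** *Let $J=\{i:I_i\ge\tau\}$. Let $X,X'$ be random $N\times n$ matrices, each with independent balanced columns. Suppose that $\pi(X)$ and $\pi(X')$ have the same law, and that columns indexed by $J$ have the same law in both matrices. Label each row independently. Then the two label vectors are within total variation distance $2N^3\sqrt\tau/\theta$.*

*Proof.* Replace the columns outside $J$ one at a time. Consider either of the two hybrids in the step for column $i$, and let $x^1,\dots,x^N$ be its rows. Condition on the other columns and on the image of column $i$ under $\pi$. The probability of a label vector $y$ is the expectation of $\prod_j(a_j+b_j)$, where
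$$a_j=E_iq_{y_j}(x^j),\qquad b_j=\Delta_iq_{y_j}(x^j).$$
Under the conditioning, the $a_j$ are fixed, and the $b_j$ are pairwise independent with mean zero. So the terms with one or two factors $b_j$ have expectation zero. The term with none is the same in both hybrids.

Grouped by their first three factors $b_j$, the remaining terms sum to
$$\sum_{j_1<j_2<j_3}b_{j_1}b_{j_2}b_{j_3}\prod_{\substack{j<j_3\\ j\ne j_1,j_2}}a_j\prod_{j>j_3}(a_j+b_j).$$
As functions of $y_j$, both $a_j$ and $a_j+b_j$ are probability distributions. Summed over $y$, the modulus of this expression is therefore at most
$$\sum_{j_1<j_2<j_3}d(x^{j_1})d(x^{j_2})d(x^{j_3}),\qquad d=\sum_{y\in\{\pm1\pm\mathrm i\}}|\Delta_iq_y|.$$

Now remove the conditioning. The rows are pairwise independent, each with the law of the cells of a point drawn from $\mu^n$. By Cauchy–Schwarz, each triple product has expectation at most $\|d\|_2^3\le8I_i^{3/2}$. The step thus costs at most $8\binom N3I_i^{3/2}\le2N^3\sqrt\tau\,I_i$ in total variation. Sum over $i$ and use (7). ∎

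### 3.3 Proof of Theorem 1.3(a) and (c)

**Direct sampling.** Estimate the at most $M^n$ visible coefficients within $\sqrt\theta$ from independent random points. Since $\mathbb E|f\overline\varphi|^2\le1$, this takes $O(\theta^{-1}n\log M)$ queries. Together with (1), it proves (c).

If $\Phi$ has no flat element, then either $n\le D$ or nothing is visible, and (a) follows as well. From now on $\Phi$ has type I and contains a flat element.

**The algorithm.** The constant in $N$ is chosen after those in $t$ and $L$.

| Parameter | Value | Role |
|---|---|---|
| $N$ | $\lceil C\theta^{-1}D^2\log(M/\theta)\rceil$ | number of queries |
| $\tau$ | $(\theta/(200N^3))^2$ | influence threshold |
| $k$ | $\lceil1/(\theta\tau)\rceil$ | bound on the number of influential coordinates |
| $\rho$ | $1/(100k)$ | weight of the correction |
| $t$ | $\lceil CD\log(Mk/\theta)\rceil$ | number of generators |
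| $L$ | $\lceil Ct(NM)^4/\rho^2\rceil$ | size of each pool |

Put $U=\mathbb Z_m^t$. View $\ell\in G^{t+1}$ as the map $\ell(u)=\ell_0+\sum_ru_r\ell_r$ from $U$ to $G$. Let $V=G^{t+1}\times[L]$ be the set of *virtual coordinates*.

A *virtual point* $(u,z)$ consists of a uniform $u\in U$ and, given $u$, independent values $z_{(\ell,a)}\sim\mu_{\ell(u)}$ for $(\ell,a)\in V$. Consider the functions
$$w(u,z)=\chi(u)\prod_{v\in S}\phi_v(z_v),$$
where $\chi\in\widehat U$, $S\subseteq V$, $|S|\le D$, and each $\phi_v\in\Phi_\theta$ is non-flat. Keep those of norm one under the law of a virtual point. Let $\mathcal D$ contain one of them from each class of almost surely proportional functions. This dictionary depends on neither $f$ nor $n$.

> **Algorithm 1: PRODUCT-SPARSITY-ESTIMATOR**
>
> **Input:** $s$, $\epsilon$, and query access to $f$ with $|f|\le1$.
>
> **Output:** an estimate of $\|\hat f\|_{(s)}^2$.
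>
> 1. Draw independent virtual points $(u^j,z^j)$ for $j\in[N]$.
> 2. For each $\ell\in G^{t+1}$, let $P_\ell$ be the law on $\mathcal P^N$ induced by $\prod_j\mu_{\ell(u^j)}$. Let $P'_\ell$ be the empirical law of the cell vectors of the $L$ columns $(z^j_{(\ell,a)})_{j\in[N]}$.
> 3. Abort if (5) fails for some $\ell$. Otherwise form $\nu_\ell=(1-\rho)P'_\ell+\rho Q_\ell$ by Lemma 3.3.
> 4. Independently for each $i\in[n]$, draw a uniform $\ell^{(i)}\in G^{t+1}$ and a column $X_i\sim\nu_{\ell^{(i)}}$. Obtain a label $y^j$ for each row of $X$.
> 5. For each $w\in\mathcal D$, apply median of means to the numbers $y^j\overline{w(u^j,z^j)}$, obtaining $\tilde\alpha(w)$. Return $\|\tilde\alpha\|_{(s)}^2$.

The algorithm makes $N$ nonadaptive queries, and its output depends only on $(u^j,z^j,y^j)_{j\in[N]}$.

**Reduction to an ideal experiment.** Let $J=\{i:I_i\ge\tau\}$. By (7), $|J|\le k$. In the ideal experiment, draw the virtual points and the $\ell^{(i)}$ as above, and never abort. Choose uniformly random distinct indices $a_i\in[L]$ for $i\in J$. For $i\in J$, let $X_i$ be the cell vector of the virtual column $(\ell^{(i)},a_i)$. For $i\notin J$, draw $X_i\sim P_{\ell^{(i)}}$.

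We claim that the real and ideal runs can be coupled so that, with probability at least $0.95$, there is no abort and they give the same $(u^j,z^j,y^j)_j$.

Every nonzero two-coordinate probability of $P_\ell$ is at least $M^{-2}$. By Hoeffding's inequality, the algorithm aborts with probability at most
$$2m^{t+1}N^2M^2\exp\big(-L\rho^2/(2N^4M^4)\big)\le0.01.$$
Except with probability $N^2(1-1/m)^t\le0.01$, each difference $u^j-u^{j'}$ with $j<j'$ has a coordinate equal to $1$. Fix virtual points avoiding both failures.

For uniform $\ell$, the values $\ell(u^j)$ are now uniform and pairwise independent. So the columns of $X$ are independent and balanced, and they remain so if $P_\ell$ is used in place of $\nu_\ell$. Three changes lead to the ideal experiment:

- Replace $\nu_\ell$ by $P_\ell$ outside $J$. By Lemma 3.4 this costs at most $0.01$.
- Replace $\nu_\ell$ by $P'_\ell$ inside $J$. This costs at most $k\rho=0.01$.
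- Make the pool indices chosen inside $J$ distinct. This costs at most $k^2/L\le0.01$.

This proves the claim.

**Correctness with exact correlations.** In the ideal experiment, the vectors $g_r=(\ell^{(i)}_r)_{i\in[n]}$ are independent and uniform in $G^n$. They define a coset $A$ as in Section 3.1. The set $J$ does not depend on them, so Lemma 3.2 holds for $f^*$ and $J$ with probability at least $0.98$. Condition on such $g_0,\dots,g_t$ and on the $a_i$.

The triples $(u^j,z^j,y^j)$ are now independent and identically distributed. To describe one, draw a virtual point $(u,z)$. Set $x_i=z_{(\ell^{(i)},a_i)}$ for $i\in J$, and draw $x_i\sim\mu_{\ell^{(i)}(u)}$ for $i\notin J$. Let $y$ be the label of the cells of $x$. Writing $\Lambda u=\sum_ru_rg_r$, we have
$$\pi(x)=g_0+\Lambda u,\qquad x\sim\mu_A,\qquad\mathbb E[y\mid u,z,x]=f^*(x).$$

Let $\alpha(w)=\mathbb E[y\overline w]$. There are three cases for $w\in\mathcal D$.

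- The function $w$ uses a virtual coordinate not assigned to any $i\in J$. Given $u$, that factor has mean zero and is independent of everything else. So $\alpha(w)=0$.
- We have $w=\chi(u)p(x)$ for a pattern $p$ supported in $J$, and $\chi$ is nontrivial on $\ker\Lambda$. The law of $(x,y)$ given $u$ depends only on $\Lambda u$. So again $\alpha(w)=0$.
- We have $w=\chi(u)p(x)$ with $\chi$ trivial on $\ker\Lambda$. Then $\chi=\gamma\circ\Lambda$ for a character $\gamma$ of $G^n$. Hence $w$ is a unimodular multiple of $\gamma(x)p(x)$, and thus of an element of $\mathcal B$.

Conversely, every $\varphi=\gamma p\in\mathcal B$ has norm one under $\mu_A$, so $\varphi(x)$ is a unimodular multiple of an element of $\mathcal D$. Lemma 3.2 now gives
$$\alpha\approx_0(\langle f^*,\varphi\rangle_A)_{\varphi\in\mathcal B'}\approx_\theta(\widehat{f^*}(\varphi))_{\varphi\in\mathcal B}.$$

A product $\varphi\notin\mathcal B$ is either invisible or has some $i\in S(\varphi)\setminus J$. In the second case $\Delta_i\varphi=\varphi$, so
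$$|\widehat{f^*}(\varphi)|\le\|\Delta_if^*\|_2\le\sqrt{8\tau}\le\theta.$$
Together with (1) and (6), this yields $\alpha\approx_{(2D+2)\theta}\hat f$.

**Completing the proof.** Each $y\overline w$ has second moment $2$, and
$$\log|\mathcal D|\le t\log m+D\log(M|V|+1)=O(D^2\log(MN/\theta)).$$
Our choice of $N$ therefore gives $|\tilde\alpha-\alpha|\le\sqrt\theta$ on all of $\mathcal D$ with probability at least $0.99$. For small $c$,
$$\sqrt\theta+(2D+2)\theta\le2\sqrt\theta\le\epsilon/(20\sqrt s).$$
The real algorithm thus fails with probability at most $0.05+0.02+0.01$. Its query complexity is
$$N=O\!\left(\frac{s}{\epsilon^2}\log^2\frac{2s}{\epsilon}\,\log\frac{Ms}{\epsilon}\right).\qquad∎$$

### 3.4 Proof of Theorem 1.3(b)

Let $\Phi$ have type II, so that it contains flat elements. Put $\theta=c\epsilon^3/s$ and $\beta=\sqrt\theta$.

**Lemma 3.5.** *Given $S\subseteq[n]$ with $|S|\le D$, one can use $\tilde O(\theta^{-1}\log(2/\zeta))$ nonadaptive queries to find, with probability $1-\zeta$, a family $v\approx_{2\beta}(\hat f(\varphi))_{S(\varphi)=S}$.*

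*Proof.* Let $S'=[n]\setminus S$. For each of the at most $M^D$ patterns $p$ with support $S$, define on $G^{S'}$
$$F_p(g)=\mathbb E[f\overline p\mid\pi(x_{S'})=g].$$
The Fourier coefficients of these functions list each visible coefficient with support $S$ exactly once.

Choose a random coset $A\subseteq G^{S'}$ and apply Lemma 3.1 to every $F_p$, with $\xi=\zeta\theta/(2M^D)$ and $t=O(\log(1/\xi))$. Sample $x$ conditioned on $\pi(x_{S'})\in A$. Estimate $\mathbb E_A[f\overline{\gamma p}]$ within $\beta$, for each $p$ and one $\gamma$ from each coset of $H^\perp$. There are at most $M^Dm^t$ means. Their second moments are at most one, because $x_S$ still has law $\mu^S$. Lemma 3.1 and (1) bound the matching error by $\beta+\theta\le2\beta$. ∎

**First round: weighting the supports.** Call $\varphi$ *heavy* if $|\hat f(\varphi)|\ge4\beta$. There are at most $1/\theta$ heavy products, all visible. Choose a random coset $A\subseteq G^n$ with $t=\lceil C\log(1/\theta)\rceil$.

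Functions $\gamma p$ and $\gamma'p'$ with $S(p)\ne S(p')$ are always orthogonal in $L^2(\mu_A)$, because non-flat factors have mean zero on each fiber of $\pi$. For two heavy products with the same support, at most $m^D$ characters can contribute to (4), since the character is determined outside that support. A union bound, together with (3) and Chebyshev's inequality, shows that the following hold except with probability $(m^D+1)\theta^{-2}2^{-t}\le0.01$:

- the heavy products are orthonormal in $L^2(\mu_A)$;
- each heavy product satisfies $|\langle f,\varphi\rangle_A-\hat f(\varphi)|\le\beta$.

Consider all functions $w=\gamma p$ of norm one in $L^2(\mu_A)$, with $p$ any pattern and one $\gamma$ from each coset of $H^\perp$. There are at most $m^t(Mn+1)^D$ of them. With $\tilde O(1/\theta)\log(2n)$ samples from $\mu_A$, obtain estimates $\tilde\alpha(w)$ of all $\langle f,w\rangle_A$ within $\beta$, with probability $0.99$. Keep the functions with $|\tilde\alpha(w)|\ge2\beta$.

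For each set $S$, let $v_S$ be the largest value of $\sum_w|\tilde\alpha(w)|^2$ over families of kept functions that are orthonormal in $L^2(\mu_A)$ and whose patterns have support $S$. Then
$$\bar v:=\sum_Sv_S\le4,\qquad\sum_{\varphi\text{ heavy},\,S(\varphi)=S}|\hat f(\varphi)|^2\le4v_S.\tag{8}$$
The first bound is Bessel's inequality, since kept functions satisfy $|\tilde\alpha(w)|\le2|\langle f,w\rangle_A|$. The second holds because each heavy $\varphi$ is proportional under $\mu_A$ to a kept function with $|\tilde\alpha(w)|\ge|\hat f(\varphi)|/2$.

**Second round: sampling supports.** Define
$$W_S(r)=\sum_{S(\varphi)=S}\big(|\hat f(\varphi)|^2-r\big)_+.$$
Then
$$\|\hat f\|_{(s)}^2=\min_{r\ge0}\Big(sr+\sum_SW_S(r)\Big).\tag{9}$$
The minimum is attained at the $s$-th largest squared coefficient, which is at most $1/s$. Put $r_0=\epsilon/(10s)$. Restricting $r$ to the grid $r_0,2r_0,\dots,\lceil10/\epsilon\rceil r_0$ raises the minimum by at most $\epsilon/10$. For small $c$ we have $\sqrt{r_0}\ge8\beta$. On the grid, therefore, only heavy products contribute, and $W_S(r)\le4v_S$.

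If $\bar v=0$, return $sr_0$. Otherwise draw $R=O(\epsilon^{-2}\log(2/\epsilon))$ independent sets $S$, with probabilities $v_S/\bar v$. The variable $\bar vW_S(r)/v_S$ lies in $[0,16]$ and has mean $\sum_SW_S(r)$. By Hoeffding's inequality, with probability $0.99$ its sample average is within $\epsilon/20$ of this mean at every grid point.

Apply Lemma 3.5 to each sampled set with $\zeta=1/(100R)$, and compute $\tilde W_S(r)$ from the resulting family. Suppose a true modulus $a$ is matched with an estimate $b$, and one of them exceeds $\sqrt r$. Then $a\ge\sqrt r/2\ge4\beta$, so $a$ belongs to a heavy product, and
$$|(a^2-r)_+-(b^2-r)_+|\le5\beta a\le10\beta a^2/\sqrt{r_0}.$$
By (8), $|\tilde W_S(r)-W_S(r)|\le40\sqrt{10c}\,\epsilon\,v_S$. For small $c$, using $\tilde W_S$ changes each sample average by at most $\epsilon/20$.

Substituting these averages into (9) and minimizing over the grid gives total error at most $\epsilon/5$, with probability at least $0.96$. The second round uses $R\cdot\tilde O(1/\theta)=\tilde O(s/\epsilon^5)$ queries. ∎

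## 4 Lower bounds for testing sparsity in product bases

### 4.1 Spectral structure of the hard functions

We change the flat elements on null sets so that they have modulus one everywhere. The Rudin–Shapiro construction [22] lets us treat every $s$ with the same $\epsilon$.

**Lemma 4.1.** *Let $\psi_0\ne\psi_1$ be flat and let $k=\lceil\log_2s\rceil$. Some $R:\Omega^k\to\mathbb C$ with $|R|\le1$ is a combination of exactly $s$ elements of $\Phi^k$, with coefficients $\pm1/(5\sqrt s)$.*

*Proof.* Put $P_0=Q_0=1$ and
$$P_{j+1}=\psi_0(x_{j+1})P_j+\psi_1(x_{j+1})Q_j,\qquad Q_{j+1}=\psi_0(x_{j+1})P_j-\psi_1(x_{j+1})Q_j.$$
Both $P_j$ and $Q_j$ are signed sums of $2^j$ distinct products. The parallelogram law gives $|P_j|^2+|Q_j|^2=2^{j+1}$.

Take the first $s$ terms of $P_k$, in the order given by the recursion. The binary expansion of $s$ splits them into blocks of distinct lengths $2^j\le s$. Each block is a unimodular function times $P_j$ or $Q_j$. Their sum has modulus at most $\sqrt{2s}/(1-2^{-1/2})<5\sqrt s$. Divide it by $5\sqrt s$. ∎

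Let $\phi$ be unstable, and choose it flat in type III. Choose flat $\psi_0,\psi_1$ such that $\phi^*=\phi\overline{\psi_0}\psi_1$ is not a multiple of an element of $\Phi$. Necessarily $\psi_0\ne\psi_1$. The function $\phi^*$ has norm one, and its coefficients are square-summable with moduli below one. Hence
$$\sigma:=\sup_{\phi'\in\Phi}|\langle\phi^*,\phi'\rangle|<1.$$
Put $d=\sqrt{1-\sigma^2}/5$ and $n'=n-k$, and let $R$ act on the last $k$ coordinates. For $X,Y\subseteq[n']$ define
$$a_X=\prod_{i\in X}\psi_1(x_i)\prod_{i\in[n']\setminus X}\psi_0(x_i),\qquad b_Y=\prod_{i\in Y}\phi(x_i)\overline{\psi_0(x_i)}.$$

**Lemma 4.2.** *If $X\cap Y=\emptyset$, then $Ra_Xb_Y\in\mathcal F_s$. Otherwise $\operatorname{dist}_2(Ra_Xb_Y,\mathcal F_s)\ge d$.*

*Proof.* The $i$-th factor of $a_Xb_Y$ is $\psi_0$, $\psi_1$, $\phi$ or $\phi^*$, according as $i$ lies in neither set, only $X$, only $Y$, or both. If the sets are disjoint, then $a_Xb_Y\in\Phi^{n'}$. Otherwise every coefficient of $Ra_Xb_Y$ has modulus at most $\sigma/(5\sqrt s)$, while its squared norm is $1/25$. Apply the distance formula. ∎

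### 4.2 Proof of Theorem 1.4

We first round the functions so that each value can be sent in $O(1)$ bits. Round $a_X$ to a nearest root of unity of a fixed large even order, obtaining $\tilde a_X$ with $|\tilde a_X-a_X|\le d/8$.

In type III, round $b_Y$ in the same way and put $B=1$. In type II, allow only $Y=\{i\}$ and put $\tilde b_Y=b(x_i)$. Here $b$ is a fixed function with finitely many values and $\|b-\phi\overline{\psi_0}\|_2\le d/8$. In this case put $B=\max(1,\max|b|)$.

Define $f=R\tilde a_X\tilde b_Y/B$. Then $|f|\le1$, and $f$ can be taken real when $\Phi$ is real. Also
$$\|Bf-Ra_Xb_Y\|_2\le\|\tilde b_Y-b_Y\|_2+\|\tilde a_X-a_X\|_\infty\|b_Y\|_2\le d/4.$$
By Lemma 4.2, the distance from $f$ to $\mathcal F_s$ is at most $d/(4B)$ for disjoint sets and at least $3d/(4B)$ otherwise. A tester with $\delta=d^2/(16B^2)$ and $\epsilon=d^2/(2B^2)$ therefore decides whether $X\cap Y=\emptyset$. Suppose it makes $q$ queries, and let Alice and Bob share its coins.

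**Type III, adaptive.** For each query $x$ the players exchange $\tilde a_X(x)$ and $\tilde b_Y(x)$. This solves Set Disjointness with $O(q)$ bits, so $q=\Omega(n')$.

**Both types, nonadaptive.** Take $Y=\{i\}$. Alice sends $\tilde a_X(x)$ for all queries, and Bob completes the simulation. This solves Index with $O(q)$ bits, so $q=\Omega(n')$.

**Both types, adaptive.** The answer to a query $x$ is $R(x)/B$ times an element of a fixed finite set. With the coins fixed, the tester's decision tree on our inputs thus has $2^{O(q)}$ nodes. Alice sends her value at every node, and Bob follows the correct path. Hence $2^{O(q)}=\Omega(n')$.

Since $n'\ge n/2$, the theorem follows. ∎

### 4.3 Proof of Theorem 1.5

Multiplying $f$ and all basis products by $\prod_i\sqrt{|\Omega|\mu(x_i)}$ reduces to uniform $\mu$. The basis elements are then the rows of $W$.

**Unimodular entries.** All elements are flat, so the type is I or III. In type I, Lemma 2.1 gives $|G|=|\Phi|=|\Omega|$. Thus $\pi$ is a bijection, and $W$ is a character table up to row and column factors. Conversely, every such matrix has type I.

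For (a), apply Lemma 3.1 to $f$ with $\xi=\theta=c\epsilon^2/s$ and $t=O(\log(1/\theta))$. By Markov's inequality, $\mathbb E_A|f|^2\le100$ with probability $0.99$. Median of means estimates the at most $m^t$ restricted coefficients within $\sqrt\theta$ using $O(\theta^{-1}\log(1/\theta))$ queries. The resulting family is $\approx_{2\sqrt\theta}\hat f$, as required.

For (b), direct sampling gives the upper bound, because $\mathbb E|f\overline\varphi|^2=1$. For the lower bound, use Section 4.2 with the functions $5R\tilde a_X\tilde b_Y$, which have norm exactly one.

**Other matrices.** Querying every point gives the upper bound. Completeness implies $\sum_\phi|\phi(\omega)|^2=|\Omega|$ for all $\omega$. If all elements had the same modulus, they would therefore all be flat. So we can choose $\phi_0,\phi_1$ for which the distributions $P_0=|\phi_0|^2\mu$ and $P_1=|\phi_1|^2\mu$ differ. Put $Q=(P_0+P_1)/2$. By Cauchy–Schwarz,
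$$\sigma:=\max_{b\in\{0,1\}}\sum_\omega\sqrt{P_b(\omega)Q(\omega)}<1.$$

Let $n'=n-\lceil\log_2(2s)\rceil$. For $a\in\{0,1\}^{n'}$ put $\varphi_a=\bigotimes_i\phi_{a_i}$ and $P_a=\bigotimes_iP_{a_i}$, and define
$$Z_a=\{x\in\Omega^{n'}:P_a(x)>\sigma^{-n'}Q^{n'}(x)\}.$$
This set carries almost all of $P_a$, since
$$1-P_a(Z_a)\le\sigma^{-n'/2}\sum_x\sqrt{P_a(x)Q^{n'}(x)}\le\sigma^{n'/2}.$$
On the other hand, for uniform $a$ we have $\mathbb E_aP_a(x)=Q^{n'}(x)$. Markov's inequality gives
$$\Pr_a[x\in Z_a]\le\sigma^{n'}\qquad\text{for every }x.\tag{10}$$

Let $h_a=\varphi_a\mathbf 1_{Z_a}/\sqrt{P_a(Z_a)}$. Form two unit-norm inputs by tensoring $h_a$ with a function of the remaining coordinates. In the first, use one basis product. In the second, use the normalized sum of $2s$ distinct basis products.

The first input has squared distance at most $\sigma^{n'/2}$ from $\mathcal F_s$, which is at most $1/4$ for large $n$. All coefficients of the second have modulus at most $1/\sqrt{2s}$, so its squared distance is at least $1/2$.

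Fix the coins of a $q$-query tester and follow the path on which all answers are zero. By (10), both inputs follow this path except with probability $q\sigma^{n'}$ over $a$. The two acceptance probabilities must differ by at least $1/3$, so $q\ge\sigma^{-n'}/3$. ∎

## 5 Conclusion

For bounded functions, the tensor powers of an admissible system have dimension-free sparsity testers exactly when the ratios of its flat elements permute the system up to scalars. When this fails, the cost is logarithmic or linear in the dimension. Without boundedness, only Fourier bases remain dimension-free among the tensor powers of finite bases.

Three questions remain. We have not determined the joint dependence on $s$, $\epsilon$ and $n$ in types II and III. We have counted only queries: in our examples Algorithm 1 searches a dictionary of quasipolynomial size, and a polynomial-time version would be useful. Finally, the classification does not cover bases without product structure, or non-admissible systems such as the full cosine basis of $L^2[0,1]$.
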